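# The Cost of Cross-Tokenizer Scoring When the Teacher Emits Invalid Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model over a Byte-Pair Encoding (BPE) vocabulary can be converted exactly to a truncated vocabulary with $O(1)$ model evaluations per token, provided that it emits only valid encodings. We determine how far this guarantee extends when the assumption fails. Fix a BPE vocabulary with at least one merge, and let a black-box teacher emit at most $m$ invalid token pairs in a text of $n$ symbols, for a fixed $m\ge1$. Exact scoring then takes $\Theta(n^m)$ evaluations per symbol in the worst case. A fixed nontrivial forward Kullback–Leibler (KL) loss per symbol takes $\Theta(n^{m-1})$, and takes $\Theta(n^m)$ if every evaluation must extend a cached context. Constant cost therefore survives exactly one invalid pair, and only approximately and with uncached evaluations.

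We also study teachers with invalid mass at most $\varepsilon\le1/4$ at each step, assuming that $\varepsilon n\to\infty$ and that some letter occurs in no merge. Nontrivial forward loss then takes $\exp(\Theta(\varepsilon n\log(1/\varepsilon)))$ evaluations. In reverse KL, the existing constant-cost algorithm with invalid tokens masked is optimal up to a constant factor among all algorithms making at most $e^{\varepsilon n/25}$ evaluations.

## 1 Introduction

Distillation compares the predictions of a teacher and a student, so the two must be expressed over one vocabulary. Phan, Khisti and Ullrich (2025) show how to arrange this for BPE. Their Full-to-Subset conversion rewrites the teacher over any initial segment of its merge list, exactly and with $O(1)$ evaluations per token. Its symbol-level case is also the first stage of their conversion between unrelated vocabularies.

The result assumes that the teacher's output is always the encoding that the tokenizer would give to the same text. Trained models come close to this but violate it, more often as their outputs grow longer (Geh et al., 2024; Vieira et al., 2025b). Consider a vocabulary with the merge $\mathtt a\cdot\mathtt b$, and a teacher that emits $[\mathtt{ab},\mathtt c]$ or $[\mathtt a,\mathtt b,\mathtt d]$ with equal probability. After the text $\mathtt{ab}$, the letters $\mathtt c$ and $\mathtt d$ are equally likely. A conversion that follows only valid encodings gives $\mathtt d$ probability zero, because it misses one cut that the text does not show.

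With no restriction on the teacher, summing over tokenizations is #P-hard (Geh et al., 2024). This leaves open the cost for *nearly* valid teachers. We measure the departure from validity by counting invalid adjacent pairs, which we call *defects*. Our contributions are as follows.

1. We find the worst-case cost for teachers with at most $m$ defects (Table 1). The lower bounds hold for every vocabulary covered by Section 2, and for every target tokenizer.
2. We give an algorithm that follows all $n^m$ possible placements of the defects while consulting only about a $1/n$ fraction of them at each step. For fixed $m$, its cost for loss $\delta$ is optimal up to a factor $O(\log(1/\delta))$ when $n^{-1/3}\le\delta\le1/12$.
3. For vocabularies with an unmerged letter, we treat teachers with small invalid mass at every step, in both directions of KL. We also show that hardness persists for efficiently computable teachers if pseudorandom generators exist.

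| Evaluations per symbol | Exact | Forward KL at most $\delta$ per symbol |
|---|---|---|
| Arbitrary contexts | $\Theta(n^m)$ | $\Theta(n^{m-1})$ |
| Cached contexts only | $\Theta(n^m)$ | $\Theta(n^m)$ |

*Table 1: Worst-case cost for a fixed vocabulary over $q$ letters, fixed $m\ge1$ and fixed $0<\delta<\log q$.*

## 2 Background

**Notations.** The alphabet $\mathcal A$ consists of $q\ge2$ letters and $\mathtt{EOS}$. The vocabulary $\mathcal V$ has $M\ge1$ merges, none involving $\mathtt{EOS}$. The encoder $\mathrm{enc}$ applies the merges in order, each in one left-to-right pass. A token sequence is *valid* if it is the encoding of the string it spells. We assume that every single token is valid, as is the case when BPE learns the vocabulary from a corpus.

Let $\ell$ be the length of the longest token, and put $\kappa=(M+1)\ell$. Logarithms are natural. Asymptotics are for $n\to\infty$, with constants that may depend on the vocabulary and on any parameter declared fixed.

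We use the following result of Berglund and van der Merwe (2023, Lemma 2 and Corollary 2).

**Fact 1.** Every contiguous part of a valid sequence is valid. If $t$ is a token and both $y\cdot t$ and $t\cdot y'$ are valid, then so is $y\cdot t\cdot y'$.

Hence a sequence is valid exactly when all its adjacent pairs are.

**Language Models.** A *teacher* assigns a next-token distribution $P(\cdot\mid y)$ to each token sequence $y$, called a *context*. After $\mathtt{EOS}$ it emits only $\mathtt{EOS}$. Let $Y$ be the tokens it generates until they spell at least $n$ symbols, and let $X$ be the first $n$ symbols. We write $P(y)$ for the probability that $Y$ begins with $y$, and $P(u)$ for the probability that $X$ begins with the string $u$.

## 3 Piecewise Structure of Invalid Encodings

**Definition 1 (Defects).** A *defect* is an adjacent pair of tokens that is not valid. Its *position* is the number of symbols spelled before the second token of the pair. Let $D$ be the number of defects in $Y$. A teacher is *$m$-defective* if $D\le m$ almost surely.

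The assumption of Phan, Khisti and Ullrich is the case $m=0$.

**Definition 2 (Piecewise Encoding).** For a set $S$ of positive integers, $\mathrm{enc}_S(u)$ is obtained by cutting $u$ after each position in $S$ and encoding the pieces separately. Positions at or beyond the end of $u$ are ignored.

**Lemma 1.** If $y$ spells $u$ and its defects are at the positions $S$, then $y=\mathrm{enc}_S(u)$. Consequently, if $|u|\le n$, the number of sequences that spell $u$ with at most $m$ defects is at most
$$N_m=\sum_{j=0}^m\binom{n-1}{j}\le n^m .$$

*Proof.* Split $y$ at its defects. By Fact 1, each part is the encoding of the string it spells. ∎

**Example 1.** Take the merges $\mathtt a\cdot\mathtt b$ and $\mathtt{ab}\cdot\mathtt a$. The valid encoding of $\mathtt{abab}$ is $[\mathtt{ab},\mathtt{ab}]$. The sequence $[\mathtt{aba},\mathtt b]$ shares no token with it, yet is determined by one defect at position 3. The sequence $[\mathtt{ab},\mathtt a,\mathtt b]$ has defects at positions 2 and 3.

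The next lemma is the finite lookahead property of Berglund and van der Merwe (2023), in the form we need.

**Lemma 2.** For all $S,u,v$, the sequences $\mathrm{enc}_S(u)$ and $\mathrm{enc}_S(uv)$ share a token prefix that spells at least $|u|-M\ell$ symbols.

*Proof.* Only the last piece of $u$ can be encoded differently. Before any merge, the two sequences agree on all of this piece. A left-to-right pass makes the same decisions on both until it reaches the last token of their common prefix. Each of the $M$ passes therefore shortens the common prefix by at most $\ell$ symbols. ∎

Every vocabulary also has room to store information in defects. Let $a\cdot b$ be the first merge, where possibly $a=b$, and choose a letter $c\ne a$. A *key* is an $m$-element subset of $\{2,5,\dots,3s-1\}$.

**Lemma 3.** If $x$ begins with $(cab)^s$ and $S$ is a key, then $\mathrm{enc}_S(x)$ has at most $m$ defects. For $j\le s$, it has a token boundary at position $3j-1$ exactly when $3j-1\in S$.

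*Proof.* Defects occur only at cuts, and every cut is a boundary. If the $j$th block $cab$ is not cut, the first pass cannot join $c$ to $a$, since $c\neq a$. It therefore joins $a$ to $b$. ∎

## 4 Scoring Algorithms and Lower Bounds

### 4.1 Problem Setup

An *evaluation* returns $P(\cdot\mid y)$ for one context $y$. It is *cached* if $y$ is empty or extends a previously evaluated context by one token. Cached evaluations count the token positions processed by a transformer with a key–value cache.

A *scorer* is a possibly randomized algorithm that receives $x\in\mathcal A^n$, evaluates the teacher, and returns a number $Q(x)\ge0$. We require $\sum_xQ(x)\le1$ for every teacher and random seed. Its *cost* is its worst-case number of evaluations divided by $n$. Its *loss* is
$$\frac1n\,\mathbb E\log\frac{P(X)}{Q(X)},$$
where the expectation is over $X\sim P$ and the seed. This is the forward KL divergence per symbol. Uniform guessing has loss at most $\log(q+1)$.

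A scorer is *sequential* if it outputs a distribution for $x_i$ after reading only $x_{<i}$, and $Q(x)$ is the product of the resulting probabilities. Our algorithms are sequential, and our lower bounds do not assume this.

**Remark 1 (Other Target Vocabularies).** A converter to another vocabulary defines a scorer: multiply its next-token probabilities along the target encoding of $x$. The lower bounds thus apply to every target. Conversely, apply Lemma 2 to a fixed BPE target. Each next-token distribution is then determined by the symbol-level probabilities of boundedly many extensions of the current text. Running our algorithms on these extensions, with the same seed, multiplies their cost by a constant that depends only on the target. The KL divergence is unchanged, because encoding is injective.

### 4.2 Exact Scoring

**Theorem 1.** Let $m\ge0$.

(a) A deterministic sequential scorer is exact on every $m$-defective teacher and makes at most $N_m$ cached evaluations per symbol.

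(b) Suppose an algorithm returns $P(x)$ with probability at least $2/3$, for every $x$ and every $m$-defective teacher. Then on some input its expected number of evaluations is at least
$$\frac13\left\lfloor\frac{n}{2\ell}\right\rfloor\binom{\lfloor n/6\rfloor}{m}.$$

*Proof.* See Appendix A.

For $m=0$, part (a) is the known conversion with one evaluation per symbol. For fixed $m$, the two parts give the cost $\Theta(n^m)$.

### 4.3 Approximate Scoring

Exact scoring evaluates every placement of the defects at every position. To avoid this, we treat each placement $S$ as an expert that predicts the next symbol. The following lemma lets us consult an expert at any time, without having followed it through the text.

**Lemma 4.** Given $S$ and $x_{<i}$, let $E$ be the event that $X_{<i}=x_{<i}$ and that the defects of $Y$ at positions below $i$ are exactly $S\cap\{1,\dots,i-1\}$. With at most $\kappa$ evaluations, one can compute a distribution $p_S(\cdot\mid x_{<i})$ on $\mathcal A$ that equals the law of $X_i$ given $E$ whenever $\Pr(E)>0$.

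*Proof.* See Appendix B.

Algorithm 1 combines $N$ experts while consulting few of them. We write $f_j$ for the prediction of expert $j$ in the current round.

> **Algorithm 1: Sampled Expert Scoring**
>
> **Input:** $L\ge1$, $\beta\in(0,1/2]$, and $0<K\le N^{1-\beta}$.
>
> Set $\alpha=1-\beta$, $\nu=K/N^\alpha$, $\eta=\nu/(24L)$, and $G=0\in\mathbb R^N$. For $i=1,\dots,n$:
>
> 1. Let $\pi$ minimize $\langle\pi,G\rangle-\sum_j\pi_j^\alpha/(\eta\alpha\beta)$ over probability vectors.
> 2. Draw $I$ and $J$ independently from $\pi$, and predict $(f_I+f_J)/2$.
> 3. Independently draw a set of at most $\lceil K\rceil$ experts that contains each $j$ with probability $\rho_j=\nu\pi_j^\beta$.
> 4. Read $x_i$. For each $j$ in the set, add $(z_j-z_I)/\rho_j$ to $G_j$, where $z_j=-\log f_j(x_i)$.

**Lemma 5.** Suppose every expert gives every symbol probability at least $e^{-L}$. Algorithm 1 consults at most $K+3$ experts per round. On every fixed $x$, its expected total log loss exceeds that of the best expert by at most $48LN/(\beta K)$.

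*Proof.* See Appendix C.

**Theorem 2.** Let $m\ge1$, $0<\delta\le1/2$ and $L=\log(4(q+1)/\delta)$, and suppose $\sqrt n\ge192mL/\delta$. There is a sequential scorer of cost at most
$$\kappa\left(\frac{192\,mL\,n^{m-1}}{\delta}+3\right)$$
whose loss on every teacher is at most $\delta+L\Pr[D>m]$.

*Proof.* See Appendix D.

The theorem needs no hard limit on defects, so it covers softmax teachers with full support. For $m=1$, its cost does not depend on $n$. The next result shows that the power of $n$ cannot be lowered, and that the saving requires uncached evaluations.

**Theorem 3.** Fix $m\ge1$, and suppose a scorer has loss at most $\delta$ on every $m$-defective teacher.

(a) If $n^{-1/3}\le\delta\le1/12$, its cost is $\Omega(n^{m-1}/\delta)$.

(b) If $\delta<\log q$ is fixed, its cost is $\Omega(n^{m-1})$. If it also makes only cached evaluations, its cost is $\Omega(n^m)$.

*Proof.* See Appendix E.

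The hard teacher stores a key in its defects and uses the key to choose the later text. For part (a), the key controls only a hidden fraction $\Theta(\delta)$ of that text. Testing one candidate key then takes about $1/\delta$ evaluations.

### 4.4 Small Invalid Mass at Every Step

Call a teacher *$\varepsilon$-leaky* if, at every context, the tokens that would create a defect have total probability at most $\varepsilon$. *Masking* removes these tokens and renormalizes. For a scorer with $\sum_xQ(x)=1$, the *reverse loss* is $\mathbb E\,\mathrm{KL}(Q\|P)/n$, averaged over the seed.

**Theorem 4.** Suppose some letter occurs in no merge. Let $\varepsilon=\varepsilon(n)\le1/4$ satisfy $\varepsilon n\to\infty$, and consider all $\varepsilon$-leaky teachers.

(a) Loss $o(1)$ is achievable with $\exp(O(\varepsilon n\log(1/\varepsilon)))$ evaluations. For every fixed $\delta<\log q$, loss at most $\delta$ requires $\exp(\Omega(\varepsilon n\log(1/\varepsilon)))$ evaluations.

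(b) Exact conversion of the masked teacher uses one cached evaluation per symbol and has reverse loss at most $-\log(1-\varepsilon)$. Every scorer with $\sum_xQ(x)=1$ that makes at most $e^{\varepsilon n/25}$ evaluations has reverse loss $\Omega(\varepsilon)$ on some teacher.

*Proof.* See Appendix F.

The teachers in these lower bounds contain large random tables. Under a standard assumption the table can be removed. The obstruction then applies to the student itself, however it is trained.

**Proposition 5.** Suppose some letter occurs in no merge, and pseudorandom generators secure against polynomial-size circuits exist. For every fixed $0<\lambda<1$, there is a polynomial-time computable $\lceil n^\lambda\rceil$-defective teacher with the following property. Every $Q\ge0$ that is computed by polynomial-size circuits and satisfies $\sum_xQ(x)\le1$ has loss at least $(1-o(1))\log q$.

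*Proof.* See Appendix G.

This covers every polynomial-size autoregressive student that is scored on the valid encoding of the text, under any fixed BPE vocabulary.

## 5 Related Work

**Cross-Tokenizer Scoring.** Phan et al. (2025) give the constant-cost conversion from valid teachers to bytes. Phan, Khisti and Ullrich (2025) extend it to truncated vocabularies, and Zaidi et al. (2026) to exposure-closed deletions of merges. These extensions enlarge the class of targets, whereas we enlarge the class of teachers.

For unrestricted teachers, Geh et al. (2024) prove #P-hardness of marginalization. Vieira et al. (2025a) give exact enumeration and a beam approximation, and Snæbjarnarson et al. (2026a,b) give exact, pruned and unbiased methods for general transducers. Vieira et al. (2025b) study masking and the pairwise test for validity. To our knowledge, none of these works determines the cost in terms of the number of defects or the invalid mass.

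**Prediction with Limited Advice.** Seldin et al. (2014) study prediction when only some experts can be consulted. Averaging two sampled experts to cancel the variance of the loss estimates is an idea of Saad and Blanchard (2023), whose regret bound has order $(N/K)\log N$. Lemma 5 combines it with the Tsallis regularizer (Audibert and Bubeck, 2009; Abernethy et al., 2015). This removes the logarithm in our range of $K$, which Table 1 requires.

**Generating and Evaluating.** Kearns et al. (1994) separate generating a distribution from evaluating it, and Lin et al. (2021) separate latent-variable from autoregressive language models. Proposition 5 is an argument of this kind, with the tokenization as the latent variable.

## 6 Conclusion

For a fixed BPE vocabulary, each additional defect multiplies the worst-case cost of exact scoring by $\Theta(n)$. Approximation recovers one such factor when arbitrary contexts may be evaluated, and none when evaluations must be cached.

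These are worst-case asymptotic results, and we report no experiments. Theorem 2 saves model calls only: each call may need a full forward pass, the algorithm stores $n^m$ weights, and $\kappa$ is large for deployed vocabularies. A factor $\log(1/\delta)$ remains between Theorems 2 and 3(a). The lower bounds show that a guarantee for beam search or pruning must assume more than rare defects. A limit on how much a defect can affect later predictions is a natural candidate.

## References

- Abernethy, Lee and Tewari (2015). Fighting bandits with a new kind of smoothness. NeurIPS.
- Audibert and Bubeck (2009). Minimax policies for adversarial and stochastic bandits. COLT.
- Berglund and van der Merwe (2023). Formalizing BPE tokenization. arXiv:2309.08715.
- Geh, Zhang, Ahmed, Wang and Van den Broeck (2024). Where is the signal in tokenization space? EMNLP.
- Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie (1994). On the learnability of discrete distributions. STOC.
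- Lin, Jaech, Li, Gormley and Eisner (2021). Limitations of autoregressive models and their alternatives. NAACL.
- Phan, Amos, Gat, Havasi, Muckley and Ullrich (2025). Exact byte-level probabilities from tokenized language models for FIM-tasks and model ensembles. ICLR.
- Phan, Khisti and Ullrich (2025). Cross-tokenizer likelihood scoring algorithms for language model distillation. arXiv:2512.14954.
- Saad and Blanchard (2023). Constant regret for sequence prediction with limited advice. ALT.
- Seldin, Bartlett, Crammer and Abbasi-Yadkori (2014). Prediction with limited advice and multiarmed bandits with paid observations. ICML.
- Snæbjarnarson et al. (2026a). Transducing language models. arXiv:2603.05193.
- Snæbjarnarson et al. (2026b). Stochastic estimation of transduced language models. arXiv:2608.27428.
- Vieira et al. (2025a). From language models over tokens to language models over characters. ICML.
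- Vieira et al. (2025b). Language models over canonical byte-pair encodings. ICML.
- Zaidi et al. (2026). Improved cross tokenizer distillation via sequence alignment maximization. arXiv:2612.16905.

## A Proof of Theorem 1

**(a)** Let $\mathcal Y_p$ be the set of sequences that spell $x_{1:p}$ with at most $m$ defects. At step $i$, evaluate every context in $\mathcal Y_{i-1}$. There are at most $N_m$ of them by Lemma 1. Deleting the last token of such a context gives a member of an earlier set. So the evaluations are cached, and $P(y)$ is known for each context $y$ evaluated.

Splitting $Y$ just before the token that contains symbol $i$ gives, for each $\sigma\in\mathcal A$,
$$P(x_{<i}\sigma)=\sum_{p<i}\ \sum_{y\in\mathcal Y_p}\ \sum_{t\text{ beginning with }x_{p+1:i-1}\sigma}P(y)\,P(t\mid y).$$
Contexts with more than $m$ defects can be omitted because they have probability zero. Normalizing over $\sigma$ gives the prediction. If the total is zero, predict uniformly.

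**(b)** Let $s=\lfloor n/6\rfloor$ and $x=(cab)^sc^{n-3s}$. Let the teacher emit $\mathrm{enc}_S(x)$ for a uniformly random key $S$, and emit $\mathtt{EOS}$ at all other contexts. It is $m$-defective, and $P(x)=1$.

Each $\mathrm{enc}_S(x)$ has at least $\lfloor n/2\ell\rfloor$ prefixes spelling between $3s$ and $n-1$ symbols. By Lemma 3, these contexts are distinct for distinct keys. Changing the distribution at one such context $y$ to $\mathtt{EOS}$ keeps the teacher $m$-defective and lowers $P(x)$.

Suppose the algorithm evaluated $y$ with probability below $1/3$ on the original teacher. Then with probability above $1/3$ it would return 1 without evaluating $y$, and so would fail on the changed teacher. Each such $y$ is therefore evaluated with probability at least $1/3$. Summing over $y$ proves the bound. ∎

## B Proof of Lemma 4

Write $y_p=\mathrm{enc}_S(x_{1:p})$. On $E$, suppose the token containing symbol $i$ starts just after position $p$. Then $\max(i-\ell,0)\le p<i$, and the earlier tokens equal $y_p$ by Lemma 1. Hence
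$$\Pr[E,\ X_i=\sigma]=\sum_{(p,t)}P(y_p)\,P(t\mid y_p).$$
The sum is over pairs for which $y_p\cdot t$ spells an extension of $x_{<i}\sigma$ and has defect set $S\cap\{1,\dots,i-1\}$. These pairs can be listed without evaluating the teacher.

By Lemma 2, all these $y_p$ share a prefix $y^\circ$ that spells at least $i-\kappa$ symbols. Drop the common factor $P(y^\circ)$ from each product. By Fact 1, every token prefix of $y_p$ is itself some $y_{p'}$. The remaining factors thus need only the contexts $y_{p'}$ with $i-\kappa\le p'<i$, of which there are at most $\kappa$.

Normalize over $\sigma$, returning the uniform distribution if all terms vanish. If $\Pr(E)>0$, the dropped factor is positive and the result is the required conditional law. ∎

## C Proof of Lemma 5

**Sampling.** We have $\rho_j\le1$, and concavity gives $\sum_j\rho_j\le\nu N^{1-\beta}=K$. To carry out step 3, lay intervals of lengths $\rho_j$ end to end and select those that meet a uniformly random translate of $\mathbb Z$. At most $\lceil K\rceil+2\le K+3$ experts are consulted per round.

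**One update.** Put $\psi(v)=-v^\alpha/(\eta\alpha\beta)$, so that $\psi''(v)=v^{-1-\beta}/\eta$. Let
$$\Delta(v,w)=\psi(v)-\psi(w)-\psi'(w)(v-w).$$
Write $\Phi(G)$ for the minimum in step 1, and $g$ for the increment of $G$ in step 4. The minimizer $\pi$ has positive entries, since $\psi'(v)\to-\infty$ as $v\to0$. The first-order conditions then give
$$\langle\pi,g\rangle-\Phi(G+g)+\Phi(G)=\max_{v}\sum_j\big[(\pi_j-v_j)g_j-\Delta(v_j,\pi_j)\big],$$
where $v$ ranges over probability vectors. We bound each summand over all $v_j\ge0$.

On $(0,2\pi_j]$ we have $\psi''\ge\pi_j^{-1-\beta}/(4\eta)$. Also $|g_j|\le L/\rho_j=\pi_j^{-\beta}/(24\eta)$. The summand is concave in $v_j$, and its derivative at $2\pi_j$ is at most $|g_j|-\pi_j^{-\beta}/(4\eta)<0$. Its maximum therefore lies in $[0,2\pi_j]$. On that interval,
$$\Delta(v_j,\pi_j)\ge(v_j-\pi_j)^2\,\pi_j^{-1-\beta}/(8\eta),$$
so the summand is at most $2\eta\pi_j^{1+\beta}g_j^2$.

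**Summing the updates.** Fix an expert $j^*$. We have $\Phi(G)\le G_{j^*}$ and $\Phi(0)=-N^\beta/(\eta\alpha\beta)$. Summing over rounds gives
$$\sum_{\text{rounds}}\big(\langle\pi,g\rangle-g_{j^*}\big)\le\frac{N^\beta}{\eta\alpha\beta}+2\eta\sum_{\text{rounds}}\sum_j\pi_j^{1+\beta}g_j^2 .$$
Conditionally on earlier rounds,
$$\mathbb Eg_j=z_j-\langle\pi,z\rangle,\qquad\mathbb E\sum_j\pi_j^{1+\beta}g_j^2=\frac{\mathbb E(z_I-z_J)^2}{\nu}.$$
Since $2\eta/\nu=1/(12L)$ and $\alpha\ge1/2$, it follows that
$$\mathbb E\sum_{\text{rounds}}\big(\langle\pi,z\rangle-z_{j^*}\big)\le\frac{48LN}{\beta K}+\frac1{12L}\,\mathbb E\sum_{\text{rounds}}(z_I-z_J)^2.\tag{1}$$

**The gain from averaging.** For $u\ge0$ we have $\tanh u\ge u/(1+u)$, and hence $\log\cosh u\ge u^2/(2+2u)$. Because $|z_I-z_J|\le L$ and $L\ge1$, the log loss in one round is
$$\frac{z_I+z_J}2-\log\cosh\frac{z_I-z_J}2\ \le\ \frac{z_I+z_J}2-\frac{(z_I-z_J)^2}{12L}.$$
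The first term has conditional mean $\langle\pi,z\rangle$. The second cancels the last term of (1). ∎

## D Proof of Theorem 2

Take one expert for each $S\subseteq\{1,\dots,n-1\}$ with $|S|\le m$, and add duplicates until there are $N=n^m$. Expert $S$ predicts
$$f_S=(1-\delta/4)\,p_S+\frac{\delta}{4(q+1)}\ \ge\ e^{-L}.$$
Run Algorithm 1 with $\beta=1/(2m)$ and $K=192mLn^{m-1}/\delta$. The hypothesis on $n$ says that $K\le N^{1-\beta}$. Lemmas 4 and 5 give the stated cost, and expected excess log loss at most $\delta n/2$ over the best expert.

Let $S^*$ be the defect set of $Y$. Let $\zeta_i\ge0$ be the negative log probability of $X_i$, conditional on $X_{<i}$ and on $S^*\cap\{1,\dots,i-1\}$. Conditioning reduces entropy, so $\sum_i\mathbb E\zeta_i\le H(X)$.

If $D\le m$, then $S^*$ is an expert. By Lemma 4, its total log loss is at most $\sum_i\zeta_i-n\log(1-\delta/4)\le\sum_i\zeta_i+\delta n/2$. If $D>m$, every expert has total log loss at most $nL$. The seed is independent of $Y$, so
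$$\mathbb E[-\log Q(X)]\le H(X)+\delta n+nL\Pr[D>m].$$
Subtract $H(X)$ and divide by $n$. ∎

## E Proof of Theorem 3

### E.1 A Hidden Key

Let $(W,S)$ be finitely valued random variables with law $\mu$, where $W$ is a string of $n-h$ letters. An independent table $R$ has one row of $h$ cells for each value of $S$. The cells are independent. Each is blank with probability $1-\theta$, and otherwise holds a uniform letter.

Let $U$ be row $S$ with its blanks filled by fresh uniform letters. Put $X=WU$, and let $P_R$ be the law of $X$ given $R$.

Consider an algorithm that receives $x$, reads cells adaptively, and returns $Q_R(x)$, with $\sum_xQ_R(x)\le1$ for every table and seed. In its *null run*, it receives $WU$ with $U$ uniform and independent of $(W,S)$, and it reads a table $R'$ independent of $(W,S,U)$. Let $\omega$ be the probability that the null run reads a nonblank cell of row $S$.

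**Lemma 6.**
$$\mathbb E\log\frac{P_R(X)}{Q_R(X)}\ \ge\ \big((1-\omega)\theta h-1\big)\log q-H(S\mid W)-1 .$$

*Proof.* Obtain $R$ from $R'$ by overwriting each nonblank cell of row $S$ with the corresponding letter of $U$. This gives $(W,S,U,R)$ its true law. Let $A$ be the event that the null run reads no nonblank cell of row $S$. On $A$ the two runs coincide.

Let $Z$ be the number of nonblank cells in row $S$. Then $P_R(X)\ge\mu(W)\mu(S\mid W)q^{Z-h}$. So on $A$,
$$\log\frac{P_R(X)}{Q_R(X)}\ge Z\log q+\log\mu(S\mid W)-\log\frac{Q_{R'}(X)}{\mu(W)q^{-h}} .$$

If $\xi\ge0$ and $\mathbb E\xi\le1$, Jensen's inequality gives $\mathbb E[-\mathbf 1_B\log\xi]\ge\Pr(B)\log\Pr(B)\ge-1/e$ for every event $B$. Apply this on $A$ to the last ratio above, and on $A^c$ to $Q_R(X)/P_R(X)$. Both ratios have mean at most 1. We obtain
$$\mathbb E\log\frac{P_R(X)}{Q_R(X)}\ge\mathbb E[Z\mathbf 1_A]\log q-H(S\mid W)-2/e .$$

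When the null run first reads a nonblank cell of row $S$, the cells it read earlier in that row are blank. The unread cells still have their original law. Thus $\mathbb E[Z\mathbf 1_{A^c}]\le\omega(1+\theta h)$, which gives $\mathbb E[Z\mathbf 1_A]\ge(1-\omega)\theta h-1$. ∎

Since the bound holds on average over $R$, it holds for some fixed table.

### E.2 Realizing the Table as a Teacher

Let $W=(cab)^sc^{r}$ with $r\ge\kappa$, and put $h=n-3s-r$. Let $S$ be uniform among the $N=\binom sm$ keys, so that $H(S\mid W)\le m\log n$. The teacher emits $\mathrm{enc}_S(WU)$, and is $m$-defective by Lemma 3.

We must also define the teacher at contexts of probability zero, so that its answers there reveal little of the table. Suppose a context $y$ spells $p$ symbols.

- If $p<3s$, use the true conditional law when it exists. By Lemma 2 and $r\ge\kappa$, it does not depend on $R$.
- If $3s\le p<n$, read a set $S$ from the token boundaries of $y$, as in Lemma 3. Suppose that $S$ is a key, and that the text of $y$ consists of letters and agrees with $W$ where both are defined. Extend this text to a random text $X'$ of length $n$, drawing the remaining symbols as in $WU$ with key $S$. Return the law of the token after $y$ in $\mathrm{enc}_S(X')$, conditional on this sequence beginning with $y$.
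- In all other cases, and whenever the conditioning event has probability zero, return $\mathtt{EOS}$.

Given the key and the table, the symbols are independent. These rules therefore agree with the true conditional law at every context of positive probability.

By Lemma 2, the second rule depends only on the cells of row $S$ for text positions $p+1,\dots,p+\kappa$. An evaluation can thus be simulated by reading at most $\kappa$ cells of one row, and none if $p\le3s+r-\kappa$.

Suppose the scorer makes at most $T$ evaluations. Its null run reads at most $\theta\kappa T$ nonblank cells in expectation, and is independent of $S$. Hence
$$\omega\le\theta\kappa T/N.\tag{2}$$

Now suppose the evaluations are cached. Reading a row then requires earlier evaluations of at least $\lfloor(r-\kappa)/\ell\rfloor$ contexts that spell $3s$ or more symbols and carry that row's key. Hence
$$\omega\le\frac{T}{N\lfloor(r-\kappa)/\ell\rfloor}.\tag{3}$$

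### E.3 Choosing the Parameters

**(a)** Take $s=\lfloor n/8\rfloor$, $r=\kappa$ and $\theta=8\delta/\log q\le1$. For large $n$ we have $h\ge n/2$. If $T\le N/(2\theta\kappa)$, then $\omega\le1/2$ by (2). Lemma 6 then gives total loss at least $2\delta n-O(\log n)$, which exceeds $\delta n$. Therefore $T=\Omega(n^m/\delta)$.

**(b)** Fix $\gamma\in(0,1/2)$ with $(1-\gamma)(1-2\gamma)\log q>\delta$. Take $s=\lfloor\gamma n/3\rfloor$, $r=\lfloor\gamma n\rfloor$ and $\theta=1$, so that $h\ge(1-2\gamma)n$. By Lemma 6, loss at most $\delta$ forces $\omega>\gamma$ for large $n$. Now (2) gives $T=\Omega(n^m)$, and (3) gives $T=\Omega(n^{m+1})$ for cached evaluations.

Dividing by $n$ gives the stated costs. ∎

## F Proof of Theorem 4

### F.1 Upper Bounds

For (a), put $m=\lceil2\varepsilon n\rceil$. The variable $D$ is stochastically dominated by $\mathrm{Bin}(n,\varepsilon)$, so $\Pr[D>m]\le e^{-\varepsilon n/3}$.

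Let $P^\circ$ be the teacher that follows $P$ but masks once its context has $m$ defects. It is $m$-defective, and $P^\circ(x)\ge\Pr[X=x,\ D\le m]$. Compute $P^\circ$ by Theorem 1(a), and let $Q$ be the equal mixture of $P^\circ$ and the uniform distribution. Splitting $P$ according to whether $D\le m$, the log-sum inequality gives
$$\mathrm{KL}(P\|Q)\le\log2+\Pr[D>m]\,n\log(q+1)=o(n).$$
The number of evaluations is at most $n(en/m)^m=\exp(O(\varepsilon n\log(1/\varepsilon)))$. Here we used $\log n\le\varepsilon n\log(1/\varepsilon)$, which holds for $1/n\le\varepsilon\le1/4$.

For (b), masking at every step gives a $0$-defective teacher, to which Theorem 1(a) applies. Masking raises each of at most $n$ token probabilities by a factor of at most $1/(1-\varepsilon)$. So $Q(x)\le(1-\varepsilon)^{-n}P(x)$ for every $x$, which gives the bound.

### F.2 The Hard Teacher

Let $\#$ be a letter in no merge. The teacher first emits $s$ independent blocks, each spelling three symbols:

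| Block | $[ab,\#]$ | $[a,\#,\#]$ | $[a,b,\#]$ |
|---|---|---|---|
| Probability | $1/2$ | $(1-\varepsilon)/2$ | $\varepsilon/2$ |

Let $W$ be their text, and let $S\subseteq\{1,\dots,s\}$ index the blocks of the third type. The teacher then emits $\mathrm{enc}(U)$, where $U$ is row $S$ of a table with $\theta=1$ and $h=n-3s$. At all other contexts it emits $\mathtt{EOS}$.

The only possible defect is $[a,b]$ within a block, and it has conditional probability $\varepsilon$. The teacher is therefore $\varepsilon$-leaky. Each evaluation can be simulated by reading at most one row.

Given $W$, each block spelling $ab\#$ belongs to $S$ independently with probability $\varepsilon/(1+\varepsilon)$. Also given $W$, the null run is independent of $S$. Let $T$ bound the number of evaluations.

### F.3 Forward Lower Bound

We have $\mu(S\mid W)\le\varepsilon^{|S|}$ and $|S|\sim\mathrm{Bin}(s,\varepsilon/2)$. Separating the case $|S|<\varepsilon s/4$ and using the Chernoff bound gives
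$$\omega\le T\varepsilon^{\varepsilon s/4}+e^{-\varepsilon s/16}.$$
Fix $\gamma\in(0,1)$ with $(1-\gamma)\log q-\gamma>\delta$, and take $s=\lfloor\gamma n/3\rfloor$. If $T\le(1/\varepsilon)^{\varepsilon s/8}$, then $\omega\to0$. Since $H(S\mid W)\le s\log2\le\gamma n$, Lemma 6 gives loss at least $(1-\gamma)\log q-\gamma-o(1)>\delta$. This completes (a).

### F.4 Reverse Lower Bound

Take $s=\lfloor n/6\rfloor$. For large $n$, the hypothesis on $T$ implies $T\le e^{\varepsilon s/4}$.

For a fixed table and seed, let $B$ be the set of texts $x$ satisfying one of two conditions:

- the last $h$ symbols of $x$ equal a row that the scorer reads on input $x$;
- these symbols equal no row of the table.

Fix $x$ and the seed, and condition on the rows read. This determines $Q_R(x)$, while the unread rows remain uniform. So $x\notin B$ has conditional probability at most $2^sq^{-h}$. Summing over $x$ gives
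$$\mathbb E\,Q_R(B^c)\le2^sq^{-h}\le2^{-n/3}.$$

Under $P_R$, the suffix is always a row. In the coupling of Lemma 6, the event $X\in B$ therefore requires the null run to read row $S$, or to read a row of $R'$ equal to $U$. The second event has probability at most $Tq^{-h}\le T2^{-s}$. For the first,
$$\omega\le T\,\mathbb E\max_{S'}\mu(S'\mid W)=T\left(\frac{1+\varepsilon}2\cdot\frac1{1+\varepsilon}+\frac{1-\varepsilon}2\right)^s=T(1-\varepsilon/2)^s .$$
Thus $\mathbb E\,P_R(B)\le2e^{-\varepsilon s/4}$.

By Markov's inequality, for large $n$, with probability at least $1/2$ over the table and seed we have both $Q_R(B)\ge1/2$ and $P_R(B)\le8e^{-\varepsilon s/4}$. In that case, data processing gives
$$\mathrm{KL}(Q_R\|P_R)\ge Q_R(B)\log\frac1{P_R(B)}-\log2\ge\frac{\varepsilon s}8-O(1).$$
The divergence is nonnegative in all other cases, so its mean is $\Omega(\varepsilon n)$. Some fixed table attains at least this mean. ∎

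## G Proof of Proposition 5

Let $m=\lceil n^\lambda\rceil$ and $h=n-3m$. The teacher emits $m$ blocks, each $[ab,\#]$ or $[a,b,\#]$ according to a fair coin. They always spell $W=(ab\#)^m$. It then emits $\mathrm{enc}(U)$, where $U$ consists of $h$ pseudorandom letters generated from the $m$ coins. The coins can be read from the context, so the next-token distributions are computable in polynomial time. The teacher is $m$-defective, and $H(X)\le m\log2$.

If $U$ were uniform, the event $Q(WU)\ge nq^{-h}$ would have probability at most $1/n$, by Markov's inequality. Polynomial-size circuits can test this event. For pseudorandom $U$ and large $n$, its probability is therefore at most $2/n$. Since $Q\le1$,
$$\mathbb E[-\log Q(X)]\ge(1-2/n)(h\log q-\log n).$$
Subtracting $H(X)$ and dividing by $n$ gives $(1-o(1))\log q$. ∎
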